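\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Elementary Analysis of Syndrome-based Fusion Rules in Distributed Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Li and Huang on syndrome-based fusion rules for heterogeneous distributed quickest change detection. The setting is theirs: a fixed number of independent sensors run CUSUM tests with thresholds proportional to their Kullback-Leibler divergences, the log-likelihood ratios have finite post-change variance, and a monotone rule combines the 1-bit decisions. The main step shows that after the change, outside a short window, each feedback bit is a step function of time whose jump is located by a random walk at one deterministic time. The detection delay then follows from the ordinary central limit theorem, and the false alarm rate follows from one change of measure. No renewal theory, optimality theorem or earlier result on voting rules is used. The same argument identifies the exact second-order coefficient of the delay, for which the original theorem gives upper and lower bounds.
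\end{abstract}

\section{Introduction}

In quickest change detection (QCD), one watches a data stream and tries to raise an alarm soon after its distribution changes, while keeping false alarms rare. The standard procedure is the cumulative sum (CUSUM) test of Page \cite{Page}. Lorden \cite{Lorden} established its asymptotic optimality for the worst-case delay, and Moustakides \cite{Moustakides} its exact optimality.

In distributed QCD, the data are collected by sensors that can send only a little information to a fusion center. A natural design lets each sensor report whether its own CUSUM statistic is above a threshold. Mei \cite{Mei} studied the rule that waits until all sensors agree. Banerjee and Fellouris \cite{BF} carried out a second-order analysis of rules that wait for a given number of votes, and Fellouris, Bayraktar and Lai \cite{FBL} treated such rules when some sensors are compromised. Li and Huang \cite{LH23} extended the second-order analysis to heterogeneous sensors. In \cite{LH24} they considered an arbitrary monotone fusion rule, described by the sets of sensors, called syndromes, that trigger it. Their main result, \cite[Theorem~2]{LH24}, determines the threshold to first order and bounds the second-order term of the delay by two Gaussian order statistics.

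The proof in \cite{LH24} compares the given rule with voting rules, so most of the work lies in the results it quotes. For the delay, \cite{LH23} takes three steps. Nonlinear renewal theory \cite{Woodroofe} gives a central limit theorem for the local alarm times. Uniform integrability of the normalized alarm times gives convergence of their means. Finally, an estimate of last exit times accounts for the fact that votes must be simultaneous. The last two steps are referred to \cite{BF}. For the threshold, the lower bounds in \cite{FBL,LH23} are deduced from the optimality of the centralized CUSUM test.

We prove the theorem directly, under the same assumptions and without these ingredients. For the delay, a single pathwise inequality determines the bit sent by a sensor at all times outside a short window. This replaces the three steps above and handles every monotone rule at once. For the threshold, both bounds come from one likelihood ratio identity. The conclusion is also sharper: we obtain the exact second-order coefficient, and an expansion of the delay in terms of the false alarm constraint itself.

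The tools are classical. The window is controlled by Kingman's bound for queues \cite{Kingman}, whose short proof we include. Approximating a passage time by a centered sum at a fixed time is the idea behind Bahadur-Kiefer representations for renewal processes \cite{DM}. The likelihood ratio identity is Wald's (see \cite{Siegmund}), and the union bound for false alarms is the one used in \cite{FBL,LH23}. Square-root corrections of a similar kind have been derived for sequential tests by nonlinear renewal theory \cite{DTV,LS}. Our contribution is the use of Kingman's bound, forward and backward from a fixed time, to bypass the analysis of the local alarm times.

Section~\ref{sec:background} sets up the model and states the theorem of Li and Huang. Section~\ref{sec:main} presents the sharper statement and the lemmas behind it. Section~\ref{sec:weighted} applies it to weighted voting, and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

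\section{Background}\label{sec:background}

We recall the model of \cite{LH24} and then state the theorem to be proved.

\subsection{Problem formulation}

Let $\G=\{1,\dots,N\}$ be a fixed set of sensors. The division into groups in \cite{LH24} plays no role here, so we use a single index. Sensor $i$ observes $X^i_1,X^i_2,\dots$, where $X^i_t$ has density $f_i$ for $t\le\nu$ and $g_i$ for $t>\nu$. All observations are independent. We write $P_\nu$ and $E_\nu$ for the corresponding probability and expectation, with $\nu=\infty$ meaning no change.

Let $Z^i_t=\log\bigl(g_i(X^i_t)/f_i(X^i_t)\bigr)$ be the log-likelihood ratio and $\I_i=E_0[Z^i_1]$ the Kullback-Leibler divergence. As in \cite{LH24}, we assume throughout that
\begin{equation}\label{eq:moments}
0<\I_i<\infty,\qquad \sigma_i^2\equiv E_0\bigl[(Z^i_1-\I_i)^2\bigr]<\infty .
\end{equation}
A stopping rule $\rho$ is judged by its average run length to false alarm $E_\infty[\rho]$ and its expected detection delay $E_0[\rho]$. For the rules below, the latter equals Lorden's worst-case delay \cite{FBL}, although we do not use this.

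\subsection{Local CUSUM and syndromes}

Sensor $i$ computes $W^i_t=\max\{0,W^i_{t-1}\}+Z^i_t$, starting from $W^i_0=0$. Unrolling the recursion gives
\begin{equation}\label{eq:cusum}
W^i_t=\max_{1\le s\le t}\,(Z^i_s+\dots+Z^i_t),\qquad t\ge1 .
\end{equation}
Given a parameter $h>0$, the sensor sends the bit $\mathbf{1}\{W^i_t>\I_ih\}$ at time $t$.

A monotone fusion rule is specified by a family $\Omega$ of subsets of $\G$, called syndromes. The family contains $\G$, does not contain $\emptyset$, and is closed under taking supersets. Its minimal members are the critical syndromes, and they form the family $\partial\Omega$. The fusion center stops at
\begin{equation*}
\rho_\Omega(h)=\inf\{t\ge1:\{i:W^i_t>\I_ih\}\in\Omega\},
\end{equation*}
that is, as soon as all sensors of some critical syndrome send $1$ at the same time. Put
\begin{equation*}
m_\Omega=\min_{\omega\in\partial\Omega}|\omega|,\qquad
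\I_\Omega=\min_{\omega\in\partial\Omega}\sum_{i\in\omega}\I_i .
\end{equation*}

Let $v_i=\sigma_i^2/\I_i^2$, and let $G=(G_1,\dots,G_N)$ have independent centered Gaussian coordinates with variances $v_i$. For $\D\subseteq\G$ and $1\le M\le|\D|$, let $\xi_{M,\D}$ be the mean of the $M$-th smallest of $(G_i)_{i\in\D}$, and write $\xi_M=\xi_{M,\G}$. Call $(M,\D)$ \emph{admissible} if every $M$-element subset of $\D$ belongs to $\Omega$. Equivalently, $\Omega$ contains all syndromes of the rule that waits for $M$ votes within $\D$.

\begin{thm}[{Li and Huang \cite[Theorem 2]{LH24}}]\label{thm:LH}
Assume \eqref{eq:moments} and fix a monotone rule $\Omega$. Let $h_\gamma$ satisfy $E_\infty[\rho_\Omega(h_\gamma)]=\gamma$. Then, as $\gamma\to\infty$,
\begin{equation}\label{eq:LHthreshold}
h_\gamma\sim\frac{\log\gamma}{\I_\Omega},
\end{equation}
and for every admissible pair $(M,\D)$,
\begin{align}
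h_\gamma+(\xi_{m_\Omega}&+o(1))\sqrt{h_\gamma}\le E_0[\rho_\Omega(h_\gamma)]\nonumber\\
&\le h_\gamma+(\xi_{M,\D}+o(1))\sqrt{h_\gamma}.\label{eq:LHdelay}
\end{align}
\end{thm}

In \cite{LH24} the second-order terms are written as $\xi\sqrt h\,(1+o(1))$. This is the same as $(\xi+o(1))\sqrt h$ when $\xi\ne0$, and has to be read in that way when $\xi=0$.\footnote{Take one sensor, with $f_1$ uniform on $[0,1]$ and $g_1$ uniform on $[0,1/2]$. Both coefficients vanish, but the delay is $\lfloor h\rfloor+1\ne h$.}

\section{Analysis of the Syndrome-based Fusion Rule}\label{sec:main}

Suppose that each sensor $i$ switched its bit from $0$ to $1$ at a time $x_i$ and never switched back. The fusion center would then stop when the first critical syndrome was complete, which is at the following time.

\begin{definition}
For $x\in\mathbb{R}^N$, let
\begin{equation*}
\psi(x)=\min_{\omega\in\partial\Omega}\ \max_{i\in\omega}\,x_i ,
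\end{equation*}
and put $\xi_\Omega=E[\psi(G)]$.
\end{definition}

The actual bits can switch back and forth, but this does not affect the delay to second order.

\begin{thm}\label{thm:exact}
Assume \eqref{eq:moments} and fix a monotone rule $\Omega$. As $h\to\infty$,
\begin{align}
E_0[\rho_\Omega(h)]&=h+\xi_\Omega\sqrt h+o(\sqrt h),\label{eq:delay}\\
\log E_\infty[\rho_\Omega(h)]&=\I_\Omega h+o(\sqrt h).\label{eq:arl}
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{pf:exact}.
\end{IEEEproof}

Theorem~\ref{thm:LH} follows because $\psi(G)$ always lies between the two order statistics in \eqref{eq:LHdelay}; see Appendix~\ref{pf:LH}. Theorem~\ref{thm:exact} in turn rests on two lemmas about a single sensor, one under $P_0$ and one under $P_\infty$. The first uses a slightly weakened form of Kingman's bound.

\begin{fact}[Kingman \cite{Kingman}]\label{fact:kingman}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with mean $0$ and variance $v<\infty$. For every $\eps>0$,
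\begin{equation*}
E\Bigl[\sup_{m\ge0}\,(Y_1+\dots+Y_m-\eps m)\Bigr]\le\frac{v+\eps^2}{2\eps}.
\end{equation*}
\end{fact}
\begin{IEEEproof}
See Appendix~\ref{pf:kingman}.
\end{IEEEproof}

For $t\ge0$, define
\begin{equation*}
S^i_t=Z^i_1+\dots+Z^i_t,\qquad U^i_t=S^i_t/\I_i-t .
\end{equation*}
Under $P_0$, the process $U^i$ is a centered random walk whose steps have variance $v_i$. The normalized statistic $W^i_t/\I_i$ grows at unit rate, and near time $h$ it is ahead of schedule by about $U^i_{\lfloor h\rfloor}$. This suggests that the bit switches near
\begin{equation*}
\theta_i=h-U^i_{\lfloor h\rfloor}.
\end{equation*}

\begin{lemma}\label{lem:window}
For each sensor $i$ and each $h\ge16$, there is a random variable $\Delta_i\ge0$ with $E_0[\Delta_i]=O(h^{1/4})$ such that, $P_0$-almost surely, for all integers $t\ge0$,
\begin{align*}
t<\theta_i-\Delta_i\ &\Longrightarrow\ W^i_t<\I_ih,\\
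t>\theta_i+\Delta_i\ &\Longrightarrow\ W^i_t>\I_ih.
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:window}.
\end{IEEEproof}

The second lemma consists of the familiar exponential bound on a false vote and a nearly matching lower bound.

\begin{lemma}\label{lem:tail}
For each sensor $i$, all $t\ge1$ and all $h>0$,
\begin{equation}\label{eq:tailup}
P_\infty(W^i_t>\I_ih)\le e^{-\I_ih}.
\end{equation}
For each fixed $\delta>0$ and all large $h$, with $b=\lceil2h\rceil$,
\begin{equation}\label{eq:taillow}
P_\infty(W^i_b>\I_ih)\ge\tfrac12e^{-\I_ih-\delta\sqrt h}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:tail}.
\end{IEEEproof}

\begin{remark}
The relation \eqref{eq:LHthreshold} is too coarse to be substituted into \eqref{eq:LHdelay} without losing the second-order term. By contrast, \eqref{eq:arl} gives $h_\gamma=(\log\gamma)/\I_\Omega+o(\sqrt{\log\gamma})$. Under the assumptions of Theorem~\ref{thm:LH}, we therefore have
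\begin{equation}\label{eq:tradeoff}
E_0[\rho_\Omega(h_\gamma)]=\frac{\log\gamma}{\I_\Omega}+(\xi_\Omega+o(1))\sqrt{\frac{\log\gamma}{\I_\Omega}} .
\end{equation}
\end{remark}

\section{Weighted $M$ Voting Rule}\label{sec:weighted}

The weighted voting rule of \cite{LH23,LH24} gives sensor $i$ the weight $\I_i/\I_{\max}$, where $\I_{\max}=\max_i\I_i$, and stops when the weighted sum of the bits reaches a level $M$. For real $M$ with $0<M\le\sum_i\I_i/\I_{\max}$, it is the monotone rule
\begin{equation*}
\Omega=\Bigl\{\omega\subseteq\G:\sum_{i\in\omega}\I_i\ge M\I_{\max}\Bigr\}.
\end{equation*}
Here $\I_\Omega\ge M\I_{\max}$, so \eqref{eq:LHthreshold} gives
\begin{equation*}
h_\gamma\le\frac{\log\gamma}{M\I_{\max}}(1+o(1)).
\end{equation*}
A pair $(k,\D)$ with $1\le k\le|\D|$ is admissible when every $k$ sensors of $\D$ have total weight at least $M$. Applying \eqref{eq:LHdelay} to such pairs recovers the delay bounds of \cite[Theorem~3]{LH24}, while \eqref{eq:tradeoff} gives the exact coefficient.

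\begin{remark}
Both bounds in \eqref{eq:LHdelay} can be strict. Take three Gaussian sensors of unit variance whose means change from $0$ to $1$, $1$ and $\sqrt2$, and let $M=1$. The weights are $(\frac12,\frac12,1)$, so $\partial\Omega=\{\{1,2\},\{3\}\}$, and $(v_1,v_2,v_3)=(4,4,2)$. In this case
\begin{equation*}
\psi(G)=\max\{G_1,G_2\}+G_3-\max\{G_1,G_2,G_3\}.
\end{equation*}
By symmetry, each expected maximum is half the expected range. The range of three numbers is half the sum of their pairwise distances. The two maxima therefore have means $2/\sqrt\pi$ and $(1+\sqrt3)/\sqrt\pi$, which gives
\begin{equation*}
\xi_\Omega=\frac{1-\sqrt3}{\sqrt\pi}\approx-0.41,\quad
\xi_{m_\Omega}=-\frac{1+\sqrt3}{\sqrt\pi}\approx-1.54 .
\end{equation*}
The admissible pairs are $(1,\{3\})$ and all $(k,\D)$ with $2\le k\le|\D|$. The smallest upper coefficient among them is $0$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

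We proved the theorem of Li and Huang from two elementary estimates for a single sensor. After the change, its feedback is a step function outside a window of expected length $O(h^{1/4})$. Before the change, the probability of a false vote is given by a likelihood ratio identity. Under the original assumptions, these estimates also show that the tradeoff between delay and false alarms of a fixed monotone rule is determined to second order by the two numbers $\I_\Omega$ and $\xi_\Omega$. We have not addressed the choice of $\Omega$ for a given finite $\gamma$, or networks whose size grows with $\gamma$.

\appendix

\subsection{Proof of Fact~\ref{fact:kingman}}\label{pf:kingman}
\begin{IEEEproof}
We follow Kingman's idea of squaring the queueing recursion. Let $Q_m=\max_{0\le j\le m}(Y_1+\dots+Y_j-\eps j)$. These variables are square integrable and satisfy $0\le Q_m\le Q_{m+1}$. Splitting off the first step shows that $Q_{m+1}$ has the law of $(Q_m+Y-\eps)^+$, where $Y$ is a copy of $Y_1$ independent of $Q_m$. Hence
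\begin{align*}
E[Q_m^2]\le E[Q_{m+1}^2]&\le E[(Q_m+Y-\eps)^2]\\
&=E[Q_m^2]-2\eps E[Q_m]+v+\eps^2 .
\end{align*}
Thus $E[Q_m]\le(v+\eps^2)/(2\eps)$, and monotone convergence finishes the proof.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:window}}\label{pf:window}
\begin{IEEEproof}
Drop the index $i$, and put $n=\lfloor h\rfloor$ and $\eps=h^{-1/4}\le\frac12$. For $m\in\{0,n\}$, let
\begin{equation*}
K_m=\sup_{t\ge0}\,\bigl(|U_t-U_m|-\eps|t-m|\bigr).
\end{equation*}
Apply Fact~\ref{fact:kingman} to the four centered walks $\pm(U_{m+j}-U_m)$, $j\ge0$, and $\pm(U_{m-j}-U_m)$, $0\le j\le m$. The four suprema are nonnegative and $K_m$ is the largest of them, so $E_0[K_m]\le2(v+1)/\eps$. Also, $E_0|\theta-n|\le1+E_0|U_n|\le1+\sqrt{vh}$. Therefore
\begin{equation*}
\Delta\equiv2\bigl(\eps|\theta-n|+K_n+K_0\bigr)
\end{equation*}
has mean $O(h^{1/4})$.

By \eqref{eq:cusum}, we have $W_t/\I=t+U_t+R_t$, where $R_0=0$ and $R_t=\max_{0\le s<t}(-s-U_s)$ for $t\ge1$. Since $\eps\le1$, we have $0\le R_t\le K_0$. Recalling that $\theta=h-U_n$, we get for every $t\ge0$
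\begin{align*}
\bigl|(W_t/\I-h)-(t-\theta)\bigr|&=|U_t-U_n+R_t|\\
&\le\eps|t-n|+K_n+K_0\\
&\le\tfrac12|t-\theta|+\tfrac12\Delta .
\end{align*}
If $|t-\theta|>\Delta$, the last line is smaller than $|t-\theta|$, so $W_t/\I-h$ has the same sign as $t-\theta$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{pf:tail}
\begin{IEEEproof}
Drop the index $i$, and let $\tau=\inf\{s\ge1:S_s>\I h\}$. Then
\begin{equation}\label{eq:wald}
P_\infty(W_t>\I h)=P_\infty(\tau\le t)=E_0\bigl[e^{-S_\tau};\,\tau\le t\bigr].
\end{equation}
The first equality comes from reversing the order of $Z_1,\dots,Z_t$ in \eqref{eq:cusum}. For the second, sum over the events $\{\tau=s\}$ with $s\le t$. Each depends on the first $s$ observations of the sensor, whose likelihood ratio $dP_0/dP_\infty=e^{S_s}$ is positive on that event. Since $S_\tau>\I h$, \eqref{eq:tailup} follows.

Next, let $A$ be the event that $S_b>\I h$ and $Z_s\le\delta\sqrt h$ for all $s\le b$. We have $P_0(A)\to1$, because $S_b/h\to2\I$ in probability and
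\begin{equation*}
b\,P_0(Z_1>\delta\sqrt h)\le\frac{b}{\delta^2h}E_0\bigl[Z_1^2;\,Z_1>\delta\sqrt h\bigr]\to0 .
\end{equation*}
On $A$ we have $\tau\le b$ and $S_\tau=S_{\tau-1}+Z_\tau\le\I h+\delta\sqrt h$. So \eqref{eq:wald} with $t=b$ gives \eqref{eq:taillow} as soon as $P_0(A)\ge\frac12$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}
\begin{IEEEproof}
Write $\rho=\rho_\Omega(h)$. For \eqref{eq:delay}, apply Lemma~\ref{lem:window} and put $\theta=(\theta_1,\dots,\theta_N)$ and $\Delta=\sum_i\Delta_i$. If $t<\psi(\theta)-\Delta$, every critical syndrome contains a sensor below its threshold. If $t>\psi(\theta)+\Delta$, all sensors of a syndrome attaining $\psi(\theta)$ are above their thresholds. No sensor is above its threshold at $t=0$, so $\psi(\theta)+\Delta\ge0$, and the rule has stopped by the first integer exceeding $\psi(\theta)+\Delta$. Hence
\begin{equation*}
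|\rho-\psi(\theta)|\le\Delta+1 .
\end{equation*}
Let $V_h=(-U^i_{\lfloor h\rfloor}/\sqrt h)_{i\in\G}$. Then $\psi(\theta)=h+\sqrt h\,\psi(V_h)$, and so
\begin{equation*}
E_0[\rho]=h+\sqrt h\,E_0[\psi(V_h)]+O(h^{1/4}).
\end{equation*}
By the central limit theorem and the independence of the sensors, $V_h$ converges in distribution to $G$. The function $\psi$ is continuous, and $\psi(x)^2\le\sum_ix_i^2$ gives $E_0[\psi(V_h)^2]\le\sum_iv_i$. Convergence in distribution with bounded second moments implies convergence of means. Thus $E_0[\psi(V_h)]\to\xi_\Omega$, which proves \eqref{eq:delay}.

For the lower bound in \eqref{eq:arl}, independence and \eqref{eq:tailup} give $P_\infty(\rho=t)\le p\equiv|\partial\Omega|e^{-\I_\Omega h}$ for every $t\ge1$. Hence $P_\infty(\rho\le z)\le zp$ for all $z\ge0$, and
\begin{equation}\label{eq:arllow}
E_\infty[\rho]\ge\int_0^{1/p}(1-zp)\,dz=\frac{e^{\I_\Omega h}}{2|\partial\Omega|}.
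\end{equation}

For the upper bound, fix $\delta>0$ and a critical syndrome $\omega$ attaining $\I_\Omega$. Cut time into blocks of length $b=\lceil2h\rceil$. Call a block successful if, for every $i\in\omega$, the CUSUM statistic computed from that block alone ends above $\I_ih$. By \eqref{eq:cusum} the true statistics are at least as large, so the rule has stopped by the end of the first successful block. The blocks are i.i.d., and by \eqref{eq:taillow} each succeeds with probability at least $2^{-N}e^{-\I_\Omega h-N\delta\sqrt h}$ when $h$ is large. Therefore
\begin{equation}\label{eq:arlup}
E_\infty[\rho]\le2^N\lceil2h\rceil\,e^{\I_\Omega h+N\delta\sqrt h}.
\end{equation}
Since $\delta$ is arbitrary, \eqref{eq:arllow} and \eqref{eq:arlup} prove \eqref{eq:arl}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:LH}}\label{pf:LH}
\begin{IEEEproof}
The mean $E_\infty[\rho_\Omega(h)]$ is nondecreasing in $h$ and finite by \eqref{eq:arlup}, so $h_\gamma\to\infty$ as $\gamma\to\infty$. Thus \eqref{eq:arl} gives \eqref{eq:LHthreshold}.

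Every critical syndrome has at least $m_\Omega$ elements, so $\psi(G)$ is at least the $m_\Omega$-th smallest coordinate of $G$. If $(M,\D)$ is admissible, the $M$ sensors of $\D$ with the smallest values of $G_i$ form a syndrome, which contains a critical one. So $\psi(G)$ is at most the $M$-th smallest of $(G_i)_{i\in\D}$. Taking means gives $\xi_{m_\Omega}\le\xi_\Omega\le\xi_{M,\D}$, and \eqref{eq:LHdelay} follows from \eqref{eq:delay}.
\end{IEEEproof}

\end{document}
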